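# The cost of relative errors in black-box monotone variational inequalities: an exponential lower bound and two nested prediction-correction methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a monotone $L$-Lipschitz variational inequality on a known compact convex set of diameter $D$ in $\mathcal R^n$. Each value of the mapping is observed with an unknown, possibly adversarial, relative error of at most $\nu\le1/2$. We seek a point whose residual is at most $\varepsilon$ plus a quarter of the norm of the mapping, and we count only observations. Let $\ell=\ln(LD/\varepsilon)$ be large and let $\ell_\nu=\ln(1/\nu)$. We prove that every randomized algorithm needs $\Omega\big((\ell/(200k\ln\ell))^k\big)-1$ observations for each positive integer $k\le\min\{n,\ell/(4\ell_\nu)\}$. This holds even for gradients of strongly convex functions that a known diagonal scaling makes well conditioned. When $\nu$ is below an inverse polynomial in $n$ and $\ell$, two nested methods give the upper bound $(n\ell)^{O(\min\{n,\,1+\ell/\ell_\nu\})}$. Consequently, the complexity is polynomial in $n$ and $\ell$ if and only if $\ell_\nu=\Omega(\ell)$. In fixed dimension, with a small fixed $\nu$, it is $\ell^{\,n+o(1)}$. We apply these results to inexact parallel splitting methods.

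**Keywords** Variational inequalities · Black-box mapping · Relative error · Oracle complexity · Splitting method · Prediction-correction method

## 1 Introduction

Given a closed convex set $\Omega\subset\mathcal R^n$ and a monotone mapping $F:\Omega\to\mathcal R^n$, the variational inequality VI$(\Omega,F)$ asks for $u^*\in\Omega$ with

$$(u-u^*)^TF(u^*)\ge0,\qquad\forall\,u\in\Omega.\tag{1.1}$$

Many equilibrium models have the separable form

$$F(x,y)=(f(x),g(y)),\qquad\Omega=\{(x,y)\in\mathcal X\times\mathcal Y\mid Ax+By=b\}.\tag{1.2}$$

For (1.1)–(1.2), Tao and Yuan [21] proposed an inexact version of the parallel splitting augmented Lagrangian method of He [7]. Their predictor $(\tilde x,\tilde y)$ solves two proximal subproblems up to inexact terms satisfying

$$\|\xi_x\|\le\nu r\|x-\tilde x\|,\qquad\|\xi_y\|\le\nu s\|y-\tilde y\|,\tag{1.3}$$

where $r,s$ are proximal parameters and $\nu<1$ is fixed. As in the earlier method of Solodov and Svaiter [19], the inexact terms must be *known*, because they enter the correction step.

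The motivation in [21] is that $f$ and $g$ may be black boxes whose values come from experiments. The error of an experiment, however, is not known. We therefore ask how many experiments are needed when an *observation* of $F$ at $u$ is any vector $\phi$ with

$$\|\phi-F(u)\|\le\nu\|\phi\|.\tag{1.4}$$

We call $u\in\Omega$ a *$(\theta,\varepsilon)$-solution* if

$$\operatorname{dist}(-F(u),N_\Omega(u))\le\theta\|F(u)\|+\varepsilon,\tag{1.5}$$

where $N_\Omega$ is the normal cone. The relative term is needed because the error need not vanish at a constrained solution. For monotone equations it can be removed (Lemma 2.2).

With exact values, cutting-plane methods solve monotone variational inequalities with a number of evaluations polynomial in the dimension and in $\ln(1/\varepsilon)$, see [11, 12, 18]. Inexact oracles have been studied extensively under absolute errors, see e.g. [8, 9, 20]. For convex minimization, the relative model (1.4) is classical [2, 13, 22]. The guarantees known to us for that model grow like a power of the condition number or of $1/\varepsilon$.

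Since the error in (1.4) vanishes at a zero of $F$, one might expect that a few correct digits per observation suffice for a polynomial method, as in iterative refinement for linear equations. We show that this is false. Put

$$\ell=\ln(LD/\varepsilon),\qquad\ell_\nu=\ln(1/\nu),$$

where $L$ is a Lipschitz constant of $F$ and $D$ bounds the diameter of $\Omega$. Thus $\ell$ measures the digits sought and $\ell_\nu$ the digits observed. Let $\mathcal N(n,\ell,\nu)$ be the least worst-case number of observations with which a randomized algorithm finds a $(1/4,\varepsilon)$-solution with probability at least $1/2$. Our results are as follows.

- For large $\ell$ and every integer $1\le k\le\min\{n,\ell/(4\ell_\nu)\}$,
$$\mathcal N+1\ge\frac14\Big(\frac{\ell}{200\,k\ln\ell}\Big)^k.$$
 The hard mappings are gradients of smooth strongly convex functions (Theorem 5.1).
- If $\nu\le(12\ell)^{-2}$, then $\mathcal N\le2\,(6n(\ell+\ell_\nu))^{\lceil\ell/\ell_\nu\rceil+1}$ (Theorem 4.1).
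- If $\nu\le2^{-12}(n+1)^{-5/2}$, then $\mathcal N\le\big(Cn\ln(2n)(\ell+\ln n)\big)^n$ (Theorem 4.2).

Hence a polynomial method exists exactly when the digits observed are at least a fixed fraction of the digits sought. For splitting methods under (1.3), knowing the inexact terms can save an exponential factor (Corollary 6.2).

Section 2 collects preliminaries. The two methods are presented in Sect. 3 and analyzed in Sect. 4. Section 5 proves the lower bound and can be read independently of Sects. 3 and 4. Consequences are drawn in Sect. 6, and Sect. 7 concludes.

Unless stated otherwise, we assume the following.

**A.1** $\Omega$ is a known nonempty compact convex set of diameter at most $D$.

**A.2** $F$ is monotone and $L$-Lipschitz on $\Omega$. The numbers $L,D,\varepsilon,\nu$ are known, with $\ell\ge3$ and $0<\nu\le1/2$.

**A.3** $F$ is accessible only through an oracle returning observations (1.4). Its errors may depend on the past. Computations with known data are free.

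## 2 Preliminaries

Norms are Euclidean, and $P_K$ is the projection onto $K$. The letters $c,C$ denote positive absolute constants unless stated otherwise. A variational inequality with a continuous mapping and a nonempty compact convex set has a solution [5, Corollary 2.2.5].

**Lemma 2.1** *Let $\mathcal S$ be a $j$-dimensional convex body with centroid $z$ and with width $\omega$ in the direction of a unit vector $a$. For $t\ge0$,*

$$\operatorname{vol}\{v\in\mathcal S\mid a^T(v-z)\le t\}\le(0.633+jt/\omega)\operatorname{vol}\mathcal S.$$

*Proof* For $t=0$ this follows from Grünbaum's inequality [6]. The body contains cones of total height $\omega$ over any section orthogonal to $a$. Hence every such section has volume at most $j\operatorname{vol}\mathcal S/\omega$. □

**Lemma 2.2** *Let $\Omega$ be a ball of radius $D/2$, and let $F$ vanish at a point $u^*$ within $D/4$ of its center. Then every $(1/4,\varepsilon)$-solution satisfies $\|F(u)\|\le5\varepsilon$.*

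*Proof* Take $p\in N_\Omega(u)$ such that $e=F(u)+p$ has $\|e\|\le\|F(u)\|/4+\varepsilon$. If $p\ne0$, its angle with $u-u^*$ is at most $\pi/6$. Since $F(u)^T(u-u^*)\ge0$, we get $\|p\|\le2\|e\|/\sqrt3$. Thus $\|F(u)\|\le2.16\|e\|$, and the claim follows. □

**Definition 2.1** Let $K\subset\Omega$ be nonempty, compact and convex, let $\mu\ge0$, and let $a\in\mathcal R^n$. A *$\vartheta$-triple for $(K,\mu,a)$* consists of $u\in K$, an observation $\phi$ of $F(u)$, and $p\in N_K(u)$ such that

$$\|\phi+p+\mu(u-a)\|\le\vartheta\|\phi\|.$$

When $\mu=0$ we speak of a $\vartheta$-triple for $K$.

Let $u^*$ solve VI$(K,F+\mu(\cdot-a))$. For any $u\in K$, any observation $\phi$ of $F(u)$ and any $p\in N_K(u)$, monotonicity and (1.4) give

$$(\phi+p+\mu(u-a))^T(u-u^*)\ge\mu\|u-u^*\|^2-\nu\|\phi\|\|u-u^*\|.\tag{2.1}$$

Strongly regularized problems have a closed-form triple.

**Lemma 2.3** *If $\nu\le1/8$ and $\mu\ge L/\nu$, two observations give a $4\nu$-triple for $(K,\mu,a)$.*

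*Proof* Observe $\phi_0$ at $P_K(a)$, and then $\phi$ at $u=P_K(a-\phi_0/\mu)$. We have $p=\mu(a-u)-\phi_0\in N_K(u)$ and $\phi+p+\mu(u-a)=\phi-\phi_0$. The two points are at most $\|\phi_0\|/\mu$ apart, so

$$\|\phi-\phi_0\|\le\nu\|\phi\|+2\nu\|\phi_0\|\le3\nu\|\phi\|+2\nu\|\phi-\phi_0\|.\qquad\square$$

## 3 Nested prediction-correction methods

### 3.1 Motivation

A cutting-plane method keeps a set containing a solution and cuts it with the vector $F(u)$. When this set becomes long and thin, a small error in the direction of $F(u)$ can remove the solution. We therefore let the prediction step find a point where the observation can be trusted, and let the correction step make the cut.

The prediction is an easier problem of the same kind. In the first method it is more strongly regularized, and in the second it has one dimension less. The tolerances accumulate additively, or in squares, over the nested levels.

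### 3.2 Algorithms

Fix $\theta\in(0,1/4]$. Both methods stop as soon as some observation has $\|\phi\|\le\varepsilon/2$, because then $\|F(u)\|\le\varepsilon$. We may thus assume that

$$\|\phi\|>\varepsilon/2\quad\text{for all observations}.\tag{3.1}$$

For the first method, put

$$q=\lceil\ell/\ell_\nu\rceil+1,\qquad\mu_i=\frac{\varepsilon}{D\nu^i},\qquad\vartheta_i=4\nu+(q-i)\sqrt\nu\qquad(0\le i\le q).$$

Then $L/\nu\le\mu_q\le L/\nu^2$. The method calls PROX$(0,a)$ with any $a\in\Omega$.

**Algorithm 1** PROX$(i,a)$

**Step 0.** If $i=q$, return the triple of Lemma 2.3 for $(\Omega,\mu_q,a)$. Otherwise set $\mu'=\mu_{i+1}-\mu_i$, and let $\mathcal S$ be a ball of radius $2D$ centered in $\Omega$.

**Step 1. Prediction Step** Let $z$ be the centroid of $\mathcal S$. Compute

$$(u,\phi,p)=\mathrm{PROX}\big(i+1,(\mu_ia+\mu'z)/\mu_{i+1}\big),\qquad d=\phi+p+\mu_i(u-a).$$

If $\|d\|\le\vartheta_i\|\phi\|$, return $(u,\phi,p)$.

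**Step 2. Correction Step** Replace $\mathcal S$ by $\{v\in\mathcal S\mid d^T(v-z)\le0\}$ and go to Step 1.

For the second method, put

$$\gamma=(2n+2)^{-1/2},\qquad\theta_j=\frac\theta2\sqrt{\frac{j+1}{n+1}}\qquad(0\le j\le n).$$

The method calls SLICE$(\Omega)$. Below, $j=\dim K$, $E$ is the subspace parallel to the affine hull of $K$, and $\mathcal B$ is the unit ball of $E$.

**Algorithm 2** SLICE$(K)$

**Step 0.** If $K=\{u\}$, observe $\phi$ at $u$ and return $(u,\phi,-\phi)$. Otherwise set $\mathcal S=K$ and $r=D$.

**Step 1.** If $\operatorname{diam}\mathcal S\le\nu^2\varepsilon/(4L)$, choose $a\in\mathcal S$ and return the triple of Lemma 2.3 for $(K,L/\nu,a)$. Otherwise halve $r$ as long as $\operatorname{diam}\mathcal S\le r/2$, and set

$$t=\frac{\gamma r}{32n},\qquad\sigma=\frac{\gamma t}4=\frac r{256\,n(n+1)}.$$

**Step 2. Prediction Step** Let $z$ be the centroid of $\mathcal S+\sigma\mathcal B$. Choose $z'$ in the relative interior of $K$ with $\|z'-z\|\le2\sigma$. Let $e$ be a unit vector along a diameter of $\mathcal S$. Compute $(u,\phi,p')=\mathrm{SLICE}(K')$, where

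$$K'=\{v\in K\mid e^T(v-z')=0,\ \|v-z'\|\le t\}.$$

Write

$$p'=p_0+\lambda e+\mu(u-z'),\tag{3.2}$$

where $p_0\in N_K(u)$, $\mu\ge0$, and $\mu=0$ unless $\|u-z'\|=t$. Set $d=P_E(\phi+p_0)$ and $p=d-\phi$. If $\|d\|\le\theta_j\|\phi\|$, return $(u,\phi,p)$.

**Step 3. Correction Step** Replace $\mathcal S$ by $\{v\in\mathcal S\mid d^T(v-u)\le\sigma\|d\|\}$ and go to Step 1.

*Remark 3.1* Step 2 is well defined. The point $z$ is within $\sigma$ of $K$, so $z'$ exists, and $\dim K'=j-1$. Since $z'$ lies in the relative interiors of the three sets defining $K'$, the sum rule for normal cones [14, Corollary 23.8.1] gives (3.2). Finally, $p-p_0\in E^\perp$, so $p\in N_K(u)$.

### 3.3 Relationship to some existing methods

Algorithm 1 combines the separating hyperplanes of [19] with the center-of-gravity method. Its increasing regularization parameters recall the recursive regularization of Allen-Zhu [1], but here the subproblems are nested instead of being solved one after another.

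Algorithm 2 recalls the recursion on dimension used by Shellman and Sikorski [16] for fixed points in the maximum norm. The volume of a thickened set is a potential taken from contextual search [10].

## 4 Convergence

**Theorem 4.1** *If $\nu\le(\theta/(3\ell))^2$, then Algorithm 1 finds a $(\theta,\varepsilon)$-solution with at most $2(6n(\ell+\ell_\nu))^q$ observations.*

*Proof* We show by downward induction that PROX$(i,a)$ returns a $\vartheta_i$-triple for $(\Omega,\mu_i,a)$. The case $i=q$ is Lemma 2.3.

Let $i<q$, and let $u^*$ solve VI$(\Omega,F+\mu_i(\cdot-a))$. By induction,

$$\|d+\mu'(u-z)\|\le\vartheta_{i+1}\|\phi\|.$$

Suppose that $\|d\|>\vartheta_i\|\phi\|$. Since $\vartheta_i-\vartheta_{i+1}=\sqrt\nu$, we get

$$d^T(z-u)\ge\sqrt\nu\,\|\phi\|\|d\|/\mu'.$$

By (2.1), together with $\mu'\le\mu_i/\nu$ and $\|d\|\ge\sqrt\nu\|\phi\|$,

$$d^T(u-u^*)\ge-\frac{\nu^2\|\phi\|^2}{4\mu_i}\ge-\frac{\sqrt\nu\,\|\phi\|\|d\|}{4\mu'}.$$

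Adding these inequalities and using (3.1), we obtain

$$d^T(z-u^*)\ge\varrho\|d\|,\qquad\varrho=\frac{\nu^{5/2}\varepsilon}{4L}\le D.$$

So $\mathcal S$ always contains the ball of radius $\varrho$ about $u^*$. By Lemma 2.1, at most $2.19\,n\ln(2D/\varrho)$ corrections occur. Hence PROX$(i,a)$ returns after at most $6n(\ell+\ell_\nu)$ predictions. This proves the induction step and the bound on the number of observations.

At level $0$ we have $\mu_0\|u-a\|\le\varepsilon$ and $\|\phi\|\le\|F(u)\|/(1-\nu)$. The hypothesis gives $q\le\ell$ and $5\nu\le\sqrt\nu$. Therefore

$$\|F(u)+p\|\le(5\nu+q\sqrt\nu)\|\phi\|+\varepsilon\le2\ell\sqrt\nu\,\|F(u)\|+\varepsilon\le\theta\|F(u)\|+\varepsilon.\qquad\square$$

**Theorem 4.2** *Let $\nu\le2^{-10}\theta(n+1)^{-5/2}$. Then Algorithm 2, run with $\nu$ replaced by this bound, finds a $(\theta,\varepsilon)$-solution with at most*

$$\big(Cn\ln(2n)\,(\ell+\ln(n/\theta))\big)^n$$

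*observations.*

*Proof* With this value of $\nu$, we have $\theta_j\ge512(n+1)^2\nu$. We show by induction on $j$ that SLICE$(K)$ returns a $\theta_j$-triple for $K$. The case $j=0$ is clear. Let $j\ge1$, and fix a solution $u^*$ of VI$(K,F)$.

(I) *The corrections keep $u^*$ in $\mathcal S$.* If $u^*\in\mathcal S$, then $\|u-u^*\|\le t+3\sigma+r\le2r$. When a correction is made, $\|d\|>\theta_j\|\phi\|$, and (2.1) gives

$$d^T(u^*-u)\le2\nu r\|d\|/\theta_j\le\sigma\|d\|.$$

(II) *Each correction reduces $\operatorname{vol}(\mathcal S+\sigma\mathcal B)$ to at most $4/5$ of its value.* Put $\hat d=d/\|d\|$ and $w=\hat d^T(z'-u)/t$. By induction and (3.2),

$$\|d+\lambda e+\mu(u-z')\|\le\theta_{j-1}\|\phi\|\le\sqrt{j/(j+1)}\,\|d\|.$$

The vectors $e$ and $u-z'$ are orthogonal. Minimizing the left-hand side over the admissible $\lambda$ and $\mu$ shows that

$$(\hat d^Te)^2+\max\{w,0\}^2\ge\frac1{j+1}\ge2\gamma^2.\tag{4.1}$$

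After the correction, the thickened set lies in the half-space

$$\hat d^T(v-z)\le4\sigma-tw.$$

If $w\ge\gamma$, the right-hand side is at most zero, and Lemma 2.1 gives the factor $0.633$.

Otherwise $|\hat d^Te|\ge\gamma$ by (4.1). Since $\operatorname{diam}\mathcal S>r/2$, the width of the old thickened set in direction $\hat d$ is at least $\gamma r/2$. Also $4\sigma-tw\le2t$. Lemma 2.1 now gives the factor

$$0.633+\frac{4nt}{\gamma r}=0.633+\frac18<\frac45.$$

(III) *The triple returned in Step 1 is valid.* Put $\mu=L/\nu$ and $d=\phi+p$. Then $\|d+\mu(u-a)\|\le4\nu\|\phi\|$. Inequality (2.1), applied without regularization, gives $d^T(u-u^*)\ge-\nu\|\phi\|\|u-u^*\|$. Hence

$$\mu\|u-u^*\|\le5\nu\|\phi\|+\mu\|a-u^*\|.$$

By (I) and (3.1), $2\mu\|a-u^*\|\le\nu\varepsilon/2\le\nu\|\phi\|$. Thus $\mu\|u-a\|\le6\nu\|\phi\|$, and $\|d\|\le10\nu\|\phi\|\le\theta_j\|\phi\|$.

While $r$ is fixed, the volume in (II) lies between those of $j$-dimensional balls of radii $\sigma$ and $2r$. So there are $O(n\ln(2n))$ predictions for each value of $r$. The number of values of $r$ is $O(\ell+\ln(n/\theta))$, and the recursion has depth at most $n$. This gives the stated count. Finally, the output satisfies

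$$\|F(u)+p\|\le(\theta/2+\nu)\|\phi\|\le\theta\|F(u)\|.\qquad\square$$

## 5 A lower bound

We now show that the exponential cost of nesting cannot be avoided.

**Theorem 5.1** *There is an absolute constant $\ell_0$ with the following property. Let $\ell\ge\ell_0$, $0<\nu\le1/2$, and let $k$ be an integer with $1\le k\le\min\{n,\ell/(4\ell_\nu)\}$. Consider the $L$-Lipschitz gradients $F$ of strongly convex functions on $\mathcal R^n$ whose minimizer has norm at most $D/4$.*

*Suppose that a randomized algorithm makes at most $N$ observations, anywhere in $\mathcal R^n$. Suppose also that, for every such $F$ and every oracle satisfying (1.4), it returns a point with $\|F(u)\|\le5\varepsilon$ with probability at least $1/2$. Then*

$$N+1\ge\frac14\Big(\frac\ell{200\,k\ln\ell}\Big)^k.\tag{5.1}$$

*By Lemma 2.2, the same bound holds for $\mathcal N(n,\ell,\nu)$.*

The idea is as follows. Coordinate $j+1$ is much stiffer than coordinate $j$, so its residual hides that of coordinate $j$ until it has been solved to $m$ more digits. Each move in coordinate $j$ makes those $m$ digits unpredictable again. Thus one digit of coordinate $j$ costs about $m$ digits of coordinate $j+1$.

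### 5.1 The hard instances

By scaling, assume $D=2$, $\varepsilon=1/5$ and $L=\mathrm e^\ell/10$, so the goal is $\|F(u)\|\le1$. We may take $n=k$: further coordinates can be given a known quadratic term, whose gradient is reported exactly. Put

$$m=\Big\lfloor\frac\ell{40\,k\ln\ell}\Big\rfloor.$$

If $m<4$, then (5.1) is trivial. Otherwise $k\ln\ell\le\ell/160$, and it suffices to prove $N+1\ge\frac14(m/4)^k$. We may therefore assume $N+1\le\ell^k\le\mathrm e^{\ell/160}$. Throughout, $\ell$ is sufficiently large.

Let $\chi:\mathcal R\to[0,1]$ be a $C^2$ function supported in $[0,1]$, equal to $1$ on $[\frac1{2k+2},1-\frac1{2k+2}]$, with $|\chi'|\le Ck$ and $|\chi''|\le Ck^2$. For $j\le k$, define

$$\psi_j(z)=z_j\prod_{i=1}^j\chi(z_i),\qquad z\in\mathcal R^j.$$

Its gradient and Hessian have norms at most $c_0k^3$ for an absolute constant $c_0\ge1$. Set

$$S=\lceil2\ell\rceil,\quad\eta=\frac1{4k},\quad\beta=\frac\eta{c_0k^3(k+1)S},\quad\rho=\frac\beta{3200\,\ell},\quad R=\frac{16k^2}{\nu\rho^m}.\tag{5.2}$$

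Since $1/\rho\le\ell^8$, we have

$$2k\ln R\le2k\ell_\nu+18km\ln\ell\le0.95\,\ell.\tag{5.3}$$

A *cube of level $j$* is a set $Q=o+[0,\lambda]^j$, where

$$\lambda\in\{2^{-1},\dots,2^{-S}\},\qquad o\in\lambda\Big(\mathbb Z^j+\tfrac i{k+1}(1,\dots,1)\Big),\qquad0\le i\le k.$$

Such diagonally shifted grids are a standard device [3]. Give each cube an independent uniform sign $\tau_Q$, and put

$$P_j(z)=\sum_{Q\text{ of level }j}\tau_Q\,\beta\lambda^2\psi_j\Big(\frac{z-o}\lambda\Big),\qquad\Phi(v)=\frac12\|v\|^2-\sum_{j=1}^kP_j(v_{[j]}),$$

where $v_{[j]}=(v_1,\dots,v_j)$. Let $G=\nabla\Phi$, and write $G_{>j}$ for its last $k-j$ components. Our mapping is

$$F(u)=\Lambda G(\Lambda u),\qquad\Lambda=\operatorname{diag}(R,R^2,\dots,R^k).$$

We also need the reduced derivatives

$$h_j(z)=\frac\partial{\partial z_j}\,\min_{v'\in\mathcal R^{k-j}}\Phi(z,v'),\qquad z\in\mathcal R^j.$$

**Lemma 5.1** *The following hold for every choice of signs.*

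(a) *$\nabla P_j$ is $\eta$-Lipschitz, $\|\nabla P_j\|\le\eta$, and $\frac34I\preceq\nabla^2\Phi\preceq\frac54I$. The mapping $F$ belongs to the class in Theorem 5.1.*

(b) *$h_j$ is $\frac54$-Lipschitz, and $|G_j(v)-h_j(v_{[j]})|\le2\|G_{>j}(v)\|$.*

(c) *For each $z\in\mathcal R^j$ and each side length $\lambda$, one can specify a cube $Q\ni z$ of level $j$, independently of the signs, with the following property. Reversing $\tau_Q$ changes $h_j(z)$ by $\pm2\beta\lambda$. It changes $\nabla P_j$ only on $Q$, and there by at most $2\lambda$ in norm.*

*Proof* (a) A point is interior to at most $(k+1)S$ cubes of level $j$. The bounds on $P_j$ and $\Phi$ then follow from the choice of $\beta$. The mapping $F$ is the gradient of $\Phi(\Lambda u)$, and its Lipschitz constant is at most $\frac54R^{2k}\le L$ by (5.3). Its zero has norm at most $\frac43\|G(0)\|\le\frac13$.

(b) The Hessian of the partial minimum is a Schur complement of $\nabla^2\Phi$, so it obeys the same bounds. The minimizing $v'$ is within $\frac43\|G_{>j}(v)\|$ of $(v_{j+1},\dots,v_k)$, and $G$ is $\frac54$-Lipschitz.

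(c) Each coordinate of $z/\lambda$ is at distance less than $1/(2k+2)$ from $\mathbb Z+i/(k+1)$ for at most one $i$. There are $k+1$ shifts and at most $k$ coordinates. So for some cube, all factors $\chi$ equal $1$ at $z$, and $\partial_j\psi_j=1$ there. Reversing its sign changes $\Phi$ by a function of $v_{[j]}$ alone, and hence changes the partial minimum by the same function. The bound on $\nabla P_j$ follows from $\beta c_0k^3\le1$. □

### 5.2 The observations

We describe a game between the algorithm and the oracle. The output of the algorithm is treated as one more query, so there are at most $N+1$ queries.

For each level $j$, the oracle keeps a list of *probes* $(z^i,\delta_i,a^i)$, initially empty. Here

$$a^i=\nabla P_j(z^i)+\rho\delta_i\zeta^i,$$

and the $\zeta^i\in\mathcal R^j$ are independent with density proportional to $\exp(-2\ell\|\zeta\|)$. The list defines

$$r_j(z)=\min\Big\{1,\ \min_i\big(\rho\delta_i+\eta\|z-z^i\|\big)\Big\}.\tag{5.4}$$

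This function is $\eta$-Lipschitz and does not increase during the game. Let $\hat a_j(z)$ be $a^i$ for a minimizing $i$, or zero if $r_j(z)=1$.

On receiving a query $u$, the oracle sets $v=\Lambda u$, declares all levels *open*, and proceeds as follows.

**Step 1.** Estimate $\nabla P_j(v_{[j]})$ by $\hat a_j(v_{[j]})$ if level $j$ is open, and by its exact value otherwise. Let $\hat G$ be the resulting estimate of $G(v)$, and let $\hat F=\Lambda\hat G$. Put

$$\Delta=\max\{R^jr_j(v_{[j]})\mid j\text{ open}\},$$

with $\Delta=0$ if no level is open.

**Step 2.** If $k\Delta\le\nu\|\hat F\|$, answer $\hat F$ and wait for the next query. Otherwise, if $\Delta\le\nu/(2k)$, halt the game.

**Step 3.** Otherwise choose an open $j$ attaining $\Delta$. Put $z=v_{[j]}$ and $\delta=r_j(z)$, and call $\delta$ the *height* of this step.

- If $|\hat G_j|\ge8\delta$, close level $j$. We call this a *disclosure* at $z$.
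- If $|\hat G_j|<8\delta$, add a probe $(z,\delta,\nabla P_j(z)+\rho\delta\zeta)$ with a fresh $\zeta$.

Return to Step 1.

By (5.3) and $\nu\ge\mathrm e^{-\ell/4}$, every height satisfies

$$32\,\ell\,\mathrm e^{-\ell}\le\frac\nu{2kR^k}\le\delta\le1.\tag{5.5}$$

A probe reduces $r_j(z)$ by the factor $\rho$. Each query therefore causes at most $S$ probes on each level.

Draw $\bar K=(N+1)S$ noise vectors for each level in advance, and let $\mathcal G$ be the event that all have norm at most $1$. Since $\mathbb E\,\mathrm e^{\ell\|\zeta\|}=2^j$, we have $\Pr(\mathcal G^c)\le k\bar K2^k\mathrm e^{-\ell}$. Thus

$$\bar K\Pr(\mathcal G^c)\le1/12.\tag{5.6}$$

**Lemma 5.2** *On $\mathcal G$, the following hold.*

(a) *Every answer satisfies (1.4). If the game halts at a query $u$, then $\|F(u)\|\le1$.*

(b) *A disclosure of level $j$ at $z$ with height $\delta$ has $|h_j(z)|\ge5\delta$. A probe has $|h_j(z)|\le11\delta$.*

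(c) *At a step of level $j<k$ and height $\delta$, we have $r_{j+1}(v_{[j+1]})\le\rho^m\delta/(8k)$.*

(d) *If a query has $\|F(u)\|\le1$, then $r_1(v_{[1]})\le\rho^m/(8k)$ when its treatment ends.*

*Proof* The estimate of $\nabla P_j$ has error at most $r_j$ on an open level and no error on a closed one. Hence $\|\hat F-F(u)\|\le k\Delta$. If the first test in Step 2 fails, then $\|F(u)\|\le2k\Delta/\nu$. This proves (a).

In Step 3 we have $\Delta=R^j\delta$, and so

$$\|G_{>j}(v)\|\le\frac{\|F(u)\|}{R^{j+1}}\le\frac{2k\delta}{\nu R}=\frac{\rho^m\delta}{8k}.\tag{5.7}$$

Only the levels $i\ge j$ contribute to $\hat G_j$, and each open one has $r_i(v_{[i]})\le R^{j-i}\delta$. Thus $|\hat G_j-G_j(v)|\le2\delta$. With Lemma 5.1(b) and (5.7), we obtain $|\hat G_j-h_j(z)|\le3\delta$. This proves (b).

For (c), if level $j+1$ is open, then $r_{j+1}(v_{[j+1]})\le\delta/R$, which suffices. If it is closed, then (b) and Lemma 5.1(b) give

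$$r_{j+1}(v_{[j+1]})\le\tfrac15|h_{j+1}(v_{[j+1]})|\le\tfrac35\|G_{>j}(v)\|,$$

and we use (5.7).

For (d), the treatment ends with $\Delta\le1$. This is clear if the game halts. If it answers, then $k\Delta\le\nu(1+k\Delta)$ with $\nu\le1/2$. So $r_1(v_{[1]})\le1/R$ if level $1$ is open. If it is closed, then $r_1(v_{[1]})\le\frac35\|G(v)\|\le1/R$. □

The actual oracle plays this game until it halts or a noise vector of norm greater than $1$ is used. From then on it returns exact values. By Lemma 5.2(a), it always satisfies (1.4). We analyze the game itself, which is also defined outside $\mathcal G$.

Averaging the guarantee of the algorithm over the signs and the noise, and using (5.6), gives

$$\Pr\big(\mathcal G\text{ holds and the game contains a query with }\|F(u)\|\le1\big)\ge\tfrac14.\tag{5.8}$$

### 5.3 Counting the probes

Call a probe of level $j$ at $z$ with height $\delta$ *effective* if

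$$|h_j(z)|\ge100\rho\delta.$$

Let $K_j$ be the number of probes of level $j$, and let $M_j$ be the number of effective ones.

**Lemma 5.3** *On $\mathcal G$, we have $M_k\le N+1$, and $K_{j+1}\ge mM_j$ for $j<k$. Moreover, $K_1\ge m$ if some query has $\|F(u)\|\le1$.*

*Proof* (I) Assign to an effective probe $(z,\delta)$ the closed ball of radius $\rho\delta$ about $z$. We claim that the balls of one level are disjoint.

Suppose that the ball of a later probe $(z',\delta')$ meets that of $(z,\delta)$. By (5.4),

$$\delta'\le\rho\delta+\eta\|z-z'\|\le\rho\delta+\rho(\delta+\delta')/4.$$

So $\delta'\le2\rho\delta$ and $\|z-z'\|\le2\rho\delta$. Lemmas 5.1(b) and 5.2(b) then give

$$|h_j(z)|\le11\delta'+\tfrac54\|z-z'\|<25\rho\delta,$$

a contradiction. In particular, a query causes at most one effective probe of level $k$. Hence $M_k\le N+1$.

(II) Suppose that at some moment $r_j(z)\le\rho^m\delta/(8k)$, where $0<\delta\le1$. We claim that $m$ distinct probes of level $j$ have been made within distance $\rho\delta$ of $z$.

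Put $z^0=z$ and $\delta_0=r_j(z)$. Whenever $\delta_i<1$, formula (5.4) supplies a strictly earlier probe $(z^{i+1},\delta_{i+1})$ with

$$\rho\delta_{i+1}+\eta\|z^i-z^{i+1}\|=\delta_i.$$

Thus $\delta_i\le\rho^{-i}\delta_0<1$ for $i<m$, and the construction continues for $m$ steps. The total distance traveled is at most

$$\eta^{-1}\sum_{i<m}\rho^{-i}\delta_0\le8k\rho^{1-m}\delta_0\le\rho\delta.$$

(III) By Lemma 5.2(c) and (II), each effective probe of level $j<k$ has $m$ probes of level $j+1$ whose first $j$ coordinates lie in its ball. By (I), these groups are disjoint, so $K_{j+1}\ge mM_j$. The last assertion follows from Lemma 5.2(d) and (II). □

It remains to show that a fixed fraction of the probes are effective. We use the likelihood-ratio property of Laplace-type noise, familiar from differential privacy [4].

**Lemma 5.4** *For every $j$,*

$$\mathbb E[M_j\mathbf 1_{\mathcal G}]\ge\tfrac13\mathbb E[K_j\mathbf 1_{\mathcal G}]-\tfrac1{12}.$$

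*Proof* Consider the moment just before a probe of level $j$ at $z$ with height $\delta$ receives its value. The *history* consists of the random choices of the algorithm, the values of earlier probes, and the disclosed gradients. It determines all earlier actions, as well as $j$, $z$ and $\delta$.

By (5.5), there is a side length $\lambda$ with

$$\frac\delta{32\ell}<\lambda\le\frac\delta{16\ell}.$$

Take the cube $Q$ from Lemma 5.1(c). Its diameter is at most $\delta/4$, and $\beta\lambda>100\rho\delta$. We distinguish two cases, which are determined by the history.

(I) *An earlier disclosure of level $j$ took place at a point $z'\in Q$.* Its height was at least the current value of $r_j(z')$, which is at least $3\delta/4$. On $\mathcal G$, Lemma 5.2(b) gives

$$|h_j(z)|\ge5\cdot\tfrac34\delta-\tfrac54\cdot\tfrac14\delta>3\delta.$$

So the probe is effective on $\mathcal G$.

(II) *No such disclosure took place.* Reversing $\tau_Q$ then leaves all disclosed values unchanged. It affects the likelihood of the history only through earlier probes of level $j$ located in $Q$.

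List these probes in chronological order, with heights $\delta_1,\delta_2,\dots$. By (5.4),

$$\rho\delta_i\ge3\delta/4,\qquad\delta_{i+1}\le\rho\delta_i+\delta/4\le\tfrac43\rho\delta_i\le\delta_i/2.$$

Hence $\sum_i(\rho\delta_i)^{-1}\le8/(3\delta)$. The logarithm of the noise density is $2\ell$-Lipschitz. So reversing $\tau_Q$ changes the log-likelihood by at most

$$2\ell\cdot2\lambda\cdot\frac8{3\delta}\le\frac23<\ln2.$$

The reversal preserves the prior distribution of the signs. By Lemma 5.1(c), it turns every sign configuration for which the probe is ineffective into one for which it is effective. Therefore, given the history, the probe is effective with probability at least $1/3$.

Let $M'_j$ count the probes that fall under case (I) or are effective. Summing conditional probabilities over the at most $\bar K$ probes gives $\mathbb EM'_j\ge\mathbb EK_j/3$. Since $M'_j=M_j$ on $\mathcal G$ and $M_j'\le\bar K$, the assertion follows from (5.6). □

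*Proof of Theorem 5.1* Put $\kappa_j=\mathbb E[K_j\mathbf 1_{\mathcal G}]$. By (5.8) and Lemma 5.3, $\kappa_1\ge m/4\ge1$.

If $\kappa_j\ge1$, Lemma 5.4 gives $\mathbb E[M_j\mathbf 1_{\mathcal G}]\ge\kappa_j/4$. For $j<k$, Lemma 5.3 then gives $\kappa_{j+1}\ge m\kappa_j/4$. By induction, $\kappa_k\ge(m/4)^k$. Finally,

$$N+1\ge\mathbb E[M_k\mathbf 1_{\mathcal G}]\ge\tfrac14(m/4)^k.\qquad\square$$

*Remark 5.1* The matrix $\Lambda$ may be given to the algorithm. In the variables $v=\Lambda u$, the condition number is at most $5/3$, so gradient descent with exact values needs only $O(\ell)$ steps. The difficulty is caused entirely by the errors, and it persists when a good preconditioner is known.

*Remark 5.2* Singer and Vondrák [17] proved exponential lower bounds for convex optimization with erroneous function values, using concentration in high dimension. Theorem 5.1 concerns gradients and has a different mechanism. It is already nontrivial for $n=2$, and it permits errors as small as $\nu=\mathrm e^{-\ell/(4k)}$.

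## 6 Consequences

### 6.1 The precision needed for polynomial complexity

**Corollary 6.1**

(a) *Let $\nu=\nu(\ell)\in(0,1/2]$. Then $\mathcal N(n,\ell,\nu)$ is bounded by a polynomial in $n$ and $\ell$, for all $n$ and all large $\ell$, if and only if $\liminf_{\ell\to\infty}\ell_\nu/\ell>0$.*

(b) *For fixed $n$ and fixed $\nu\le2^{-12}(n+1)^{-5/2}$, and for large $\ell$,*

$$c_n(\ell/\ln\ell)^n\le\mathcal N\le C_n\ell^n,$$

*where $c_n,C_n>0$ depend only on $n$.*

(c) *If $\nu\le1/2$ and $\ell\ge Cn\ln(n/\nu)$, then $\mathcal N+1\ge3^n/4$.*

(d) *If $\ell$ is large and $\mathrm e^{-\ell/4}\le\nu\le2^{-12}(n+1)^{-3}\ell^{-2}$, then*

$$c\min\{n,\ell/\ell_\nu\}\le\ln\mathcal N\le C\min\{n,\ell/\ell_\nu\}\ln(n\ell).$$

*Proof* (a) If the lower limit is positive, apply Theorem 4.1 with $\max\{\nu,\mathrm e^{-\ell}\}$ in place of $\nu$. The depth $q$ is then bounded.

Otherwise $\ell/\ell_\nu\to\infty$ along a sequence. Take $n=k=\lfloor\min\{\sqrt\ell,\ell/(4\ell_\nu)\}\rfloor$. Along that sequence, $k\to\infty$ and (5.1) gives $\mathcal N\ge\ell^{k/3}$ for large $\ell$.

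(b) Use Theorem 4.2, and Theorem 5.1 with $k=n$.

(c) For large $C$, the choice $k=n$ is allowed in Theorem 5.1, and the base in (5.1) is at least $3$.

(d) The upper bound follows from Theorems 4.1 and 4.2. For the lower bound, take

$$k=\max\big\{1,\lfloor\min\{n,\ell/\ell_\nu\}/2000\rfloor\big\}.$$

Since $\ell_\nu\ge2\ln\ell$, the base in (5.1) is at least $20$. □

### 6.2 Parallel splitting with unknown inexact terms

We return to (1.2). Let $\mathcal X\subset\mathcal R^{n_1}$ and $\mathcal Y\subset\mathcal R^{n_2}$ be nonempty closed convex sets, possibly unbounded, and let $f,g$ be continuous and monotone. For $w=(x,y,\lambda)$, put

$$T(w)=\big(f(x)-A^T\lambda+N_{\mathcal X}(x),\ \ g(y)-B^T\lambda+N_{\mathcal Y}(y),\ \ Ax+By-b\big).$$

This operator is maximal monotone. Now let $n$ be the dimension of $w$.

Consider the parallel prediction of [21] with $s=r$ and penalty matrix $I/r$. Given $w$, it returns $\tilde w$ satisfying

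$$\begin{aligned}
0&\in f(\tilde x)-A^T[\lambda-(A\tilde x+By-b)/r]+N_{\mathcal X}(\tilde x)+r(\tilde x-x)+\xi_x,\\
0&\in g(\tilde y)-B^T[\lambda-(Ax+B\tilde y-b)/r]+N_{\mathcal Y}(\tilde y)+r(\tilde y-y)+\xi_y,\\
\tilde\lambda&=\lambda-(A\tilde x+B\tilde y-b)/r,
\end{aligned}\tag{6.1}$$

where $\xi_x,\xi_y$ satisfy (1.3). We regard (6.1) as the only access to $f$ and $g$.

**Corollary 6.2** *Let $\nu\le1/12$, $r^2\ge\|A\|\|B\|/\nu$ and $rD/\varepsilon\ge\mathrm e^3$. Suppose that $T$ has a zero within $D/4$ of a known point.*

(a) *If $\xi_x,\xi_y$ are revealed, then $O(n\ln(rD/\varepsilon))$ predictions give $\tilde w$ with $\operatorname{dist}(0,T(\tilde w))\le\varepsilon$.*

(b) *If they are not revealed, Theorems 4.1 and 4.2 apply with $L=r$, $\theta=1/4$ and $2\nu$ in place of $\nu$. Under the respective hypothesis, the stated number of predictions, plus one, gives $\operatorname{dist}(0,T(\tilde w))\le7\varepsilon$.*

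(c) *If they are not revealed, the lower bound of Theorem 5.1 holds for finding a point with $\operatorname{dist}(0,T(w))\le5\varepsilon$. Its hypotheses and conclusion are to be read with $(n_1,\nu r/2,\nu/2)$ in place of $(n,L,\nu)$.*

*Proof* Substituting $\tilde\lambda$ into (6.1) gives

$$d:=r(w-\tilde w)-\xi\in T(\tilde w),$$

where

$$\xi=\big(\xi_x+A^TB(y-\tilde y)/r,\ \ \xi_y+B^TA(x-\tilde x)/r,\ \ 0\big),\qquad\|\xi\|\le2\nu r\|w-\tilde w\|.$$

(a) This is the separation argument of [19]; compare [18]. The vector $d$ is known, and every zero $w^*$ of $T$ satisfies

$$d^T(w-w^*)\ge d^T(w-\tilde w)\ge\|d\|^2/(2r).$$

Start with the ball of radius $D$ about the known point, and repeatedly cut with $d$ through the centroid $w$. While $\|d\|>\varepsilon$, the ball of radius $\varepsilon/(2r)$ about the given zero is retained. Lemma 2.1 gives the count.

(b) Let $J=(I+T/r)^{-1}$. The mapping $w\mapsto r(w-J(w))$ is monotone and $r$-Lipschitz, and it has the same zeros as $T$ [15]. Since $\tilde w=J(w-\xi/r)$ and $J$ is nonexpansive, $r(w-\tilde w)$ is an observation of this mapping with relative error $2\nu$.

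Apply either algorithm on the ball of radius $D/2$ about the known point. By Lemma 2.2, we obtain $r\|w-J(w)\|\le5\varepsilon$. One more prediction gives

$$\|d\|\le\frac{1+2\nu}{1-2\nu}\,5\varepsilon\le7\varepsilon.$$

(c) Take $A=0$, $B=0$, $b=0$, $g=0$, and let $\mathcal X,\mathcal Y$ be the whole spaces. Let $f$ be $(\nu r/2)$-Lipschitz, and let $\phi$ be an observation of $f(x)$ with relative error $\nu/2$. Then $\tilde x=x-\phi/r$ and $\tilde y=y$ satisfy (6.1), with $\xi_y=0$ and

$$\|\xi_x\|=\|\phi-f(\tilde x)\|\le\nu\|\phi\|=\nu r\|x-\tilde x\|.$$

So one observation simulates one prediction, and Theorem 5.1 applies. □

## 7 Conclusions

Unknown relative errors change the high-accuracy complexity of black-box monotone variational inequalities from polynomial to exponential, already for smooth strongly convex minimization. In the range of Corollary 6.1(d), the logarithm of the complexity is $\min\{n,\ell/\ell_\nu\}$ up to a factor $O(\ln(n\ell))$. The exact knowledge of the inexact terms in prediction-correction methods such as [21] is therefore essential for polynomial complexity at a fixed tolerance.

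Several limitations remain. The upper bounds require $\nu$ to be polynomially small, and they ignore the arithmetic cost of centroids and diameters. The lower bound uses adversarial errors measured in the Euclidean norm, and it does not cover componentwise or unbiased random errors. In fixed dimension, the two bounds differ by a factor of order $(\ln\ell)^n$.

## References

1. Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: NeurIPS (2018)
2. Carter, R.G.: On the global convergence of trust region algorithms using inexact gradient information. SIAM J. Numer. Anal. **28**, 251–265 (1991)
3. Chan, T.M.: Approximate nearest neighbor queries revisited. Discrete Comput. Geom. **20**, 359–373 (1998)
4. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: Theory of Cryptography Conference (2006)
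5. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
6. Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pac. J. Math. **10**, 1257–1261 (1960)
7. He, B.S.: Parallel splitting augmented Lagrangian methods for monotone structured variational inequalities. Comput. Optim. Appl. **42**, 195–212 (2009)
8. Le, B.K., Mordukhovich, B.S., Théra, M.A.: Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536 (2026)
9. Liang, L., Toh, K.-C., Zhu, J.-J.: An inexact Halpern iteration with application to distributionally robust optimization. arXiv:2402.06033 (2024)
10. Liu, A., Paes Leme, R., Schneider, J.: Optimal contextual pricing and extensions. In: SODA (2021)
11. Lüthi, H.-J.: On the solution of variational inequalities by the ellipsoid method. Math. Oper. Res. **10**, 515–522 (1985)
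12. Nemirovski, A., Onn, S., Rothblum, U.G.: Accuracy certificates for computational problems with convex structure. Math. Oper. Res. **35**, 52–78 (2010)
13. Polyak, B.T.: Introduction to Optimization. Optimization Software, New York (1987)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
16. Shellman, S., Sikorski, K.: A recursive algorithm for the infinity-norm fixed point problem. J. Complex. **19**, 799–834 (2003)
17. Singer, Y., Vondrák, J.: Information-theoretic lower bounds for convex optimization with erroneous oracles. In: NeurIPS (2015)
18. Soleymani, A., Farina, G., Jaillet, P.: Resolvent ellipsoid for Minty set inclusions. arXiv:2611.11691 (2026)
19. Solodov, M.V., Svaiter, B.F.: A hybrid projection-proximal point algorithm. J. Convex Anal. **6**, 59–70 (1999)
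20. Stonyakin, F., Gasnikov, A., Dvurechensky, P., Alkousa, M., Titov, A.: Generalized mirror prox for monotone variational inequalities: universality and inexact oracle. arXiv:1806.05140 (2018)
21. Tao, M., Yuan, X.M.: An inexact parallel splitting augmented Lagrangian method for monotone variational inequalities with separable structures. Comput. Optim. Appl. **52**, 439–461 (2012)
22. Vasin, A., Gasnikov, A., Dvurechensky, P., Spokoiny, V.: Accelerated gradient methods with absolute and relative noise in the gradient. Optim. Methods Softw. **38**, 1180–1229 (2023)
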